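# On the Amount of Noise Needed by Robbins–Monro Processes with Oscillating Regression Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives lower bounds which show how far a convergence theorem of M. Watanabe [9] can be extended, together with a convergence theorem which attains them in finite dimension. We first recall his result.

Let $H\ne\{0\}$ be a real separable Hilbert space and let $\{\mathcal F_n\}$ be a filtration. The gains will always satisfy

**A1.** $0<a_n\le1$, $\ a_n\to0$, $\ \sum a_n=\infty$.

The *window* $I(n)$ is the set of $k\ge n$ with $a_n+\dots+a_k\le1$, and $n^+$ is the first integer after it. A nonnegative sequence $\{c_n\}$ is *negligible* if $\sum_{i\in I(n)}c_i\to0$. Windows of any other fixed length give the same notion.

Consider the Robbins–Monro (RM) process
$$X_{n+1}=X_n-a_n\{M_n(X_n)+Z_n\},\tag{1.1}$$
where $X_1$ is constant, the $M_n$ are Borel mappings and $Z_n$ is $\mathcal F_{n+1}$-measurable. The remaining assumptions of [9] are as follows.

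**A2.** There is a Borel mapping $M$ such that

(i) $\|M(x)\|\le K(1+\|x\|)$,

(ii) for each $\varepsilon>0$ there is $\lambda(\varepsilon)>0$ with $\langle x,M(x)\rangle\ge\lambda(\varepsilon)(1+\|x\|^2)$ whenever $\|x\|^2>\varepsilon$,

(iii) $\|M_n(x)-M(x)\|\le\beta_n(1+\|x\|)$,

(iv) $\{a_n\beta_n\}$ is negligible.

**A3.** $\|E[Z_n|\mathcal F_n]\|\le\gamma_n(1+\|X_n\|)$ and $E[\|Z_n\|^2|\mathcal F_n]\le\delta_n(1+\|X_n\|^2)$, where $\{a_n\gamma_n\}$ and $\{a_n^2\delta_n\}$ are negligible.

**Theorem A** ([9]). *Under A1 to A3, $E\|X_n\|^2\to0$.*

The proof rests on an extension of a lemma of Derman and Sacks [2]. In that extension the perturbations need only have small *signed* sums over windows, as in the condition of Kushner and Clark [7]. Theorem A makes no use of this, since A2(iv) concerns a sum of norms. It is therefore natural to ask whether one may add to $M_n$ a Borel mapping $h_n$ which is not small but satisfies
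$$\sup_x\max_{k\in I(n)}\Big\|\sum_{i=n}^ka_ih_i(x)\Big\|\to0.\tag{1.2}$$
Such terms arise, for example, when finitely many regression functions are used cyclically.

Classical averaging arguments treat such terms under continuity conditions in $x$ [7]. Kushner [6] and Fort, Moulines, Schreck and Vihola [4] allow discontinuous terms, but require continuity to be restored by averaging over the driving noise. Neither applies to arbitrary deterministic Borel $h_n$. The closest result known to us is in continuous time. It is the following special case of a theorem of Cheng, Hao and Röckner, who also give rates.

**Theorem B** ([1]). *Let $f:[0,\infty)\times\mathbf R^d\to\mathbf R^d$ be bounded and Borel, and suppose $T^{-1}\int_t^{t+T}f(s,x)\,ds\to\bar f(x)$ uniformly in $t,x$ as $T\to\infty$. Then, as $\varepsilon\to0$, the solution of $dX=f(t/\varepsilon,X)dt+dW$ converges in probability, uniformly on bounded intervals, to the solution of $dX=\bar f(X)dt+dW$ with the same initial value.*

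Here noise of fixed intensity takes the place of continuity. In an RM process with noise variance $\sigma_n^2$ the intensity is $a_n\sigma_n^2$, which has to tend to zero. We determine how fast it may do so.

Let $b_n$ bound $\sup_x\|h_n(x)\|$ and let $\rho_n$ bound the left side of (1.2). We assume that $\inf b_n>0$, that $a_nb_n\le\rho_n\to0$, and that the sequences vary regularly in the sense of Section 2. Let $M$ be Lipschitz and satisfy A2(ii). In $\mathbf R^d$, with scaled i.i.d. centered additive noise of finite variance and finite Fisher information, we show that mean square convergence holds for all such $\{h_n\}$ **if and only if**
$$b_n^3\rho_n\ \ll\ a_n\sigma_n^2\ \ll\ 1,\tag{1.3}$$
where $x_n\ll y_n$ means $x_n/y_n\to0$. Thus the noise must be large enough as well as small enough, and bounded variance never suffices.

The lower bound behind (1.3) holds for every additive square integrable martingale difference noise. If $H$ is infinite dimensional, or if this noise is discrete, no noise level is sufficient, and cancellation cannot replace A2(iv).

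The examples use the transport of a diffusing particle by a travelling wave of mean zero, which Jansons and Lythe [5] studied as stochastic Stokes drift. The convergence proof uses a discrete form of Zvonkin's change of variables [10], Stam's argument for Fisher information [8], and the truncated square used in [3] and [9].

## 2. Main theorems

A positive sequence $\{c_n\}$ is called *regular* if $\log(c_{n+1}/c_n)=O(a_n)$. Then $c_i/c_n$ is bounded above and away from zero for $n\le i\le n^+$. Sums, products and powers of regular sequences are regular. If $a_n=n^{-\theta}$ with $0<\theta\le1$, every power of $n$ is regular.

**B1.** $\{a_n\},\{b_n\},\{\rho_n\}$ are regular, $\ \inf b_n>0$, $\ a_nb_n\le\rho_n$ and $\rho_n\to0$.

Let $\mathcal H$ be the class of sequences $\{h_n\}$ of Borel mappings of $H$ such that, for all $x$, $n$ and $k\in I(n)$,
$$\|h_n(x)\|\le b_n,\qquad \Big\|\sum_{i=n}^ka_ih_i(x)\Big\|\le\rho_n.\tag{2.1}$$
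The condition $a_nb_n\le\rho_n$ is natural, since the second bound with $k=n$ gives $a_n\|h_n(x)\|\le\rho_n$.

Fix a square integrable martingale difference sequence $\{\zeta_n\}$ in $H$. The lower bounds concern the process
$$X_{n+1}=X_n-a_n\{M(X_n)+h_n(X_n)+\zeta_n\}.\tag{2.2}$$
The amount of noise in a window, in its weakest direction, is
$$s_n=\inf_{\|e\|=1}\sum_{i\in I(n)}a_i^2E\langle e,\zeta_i\rangle^2 .$$

**Theorem 1.** *Suppose A1 and B1, and let $M$ be Lipschitz with $M(0)=0$. There is $c>0$ with the following property. For every infinite set $\Lambda$ of positive integers there is $\{h_n\}\in\mathcal H$, consisting of $C^\infty$ mappings, such that the process (2.2) satisfies*
$$\max_{n\le i\le n^+}E\|X_i\|^2\ \ge\ c\min\Big\{1,\ s_n+\frac{b_n^3\rho_n}{s_n}\Big\}\tag{2.3}$$
*for infinitely many $n\in\Lambda$. The minimum is read as $1$ if $s_n=0$.*

For the converse we need a smoothness condition on the noise.

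**B2.** $H=\mathbf R^d$ and $\zeta_n=\sigma_n\xi_n$, where $\{\sigma_n\}$ is regular and $\xi_n$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. The $\xi_n$ have mean zero, finite variance and a common weakly differentiable density $p$ with $\int\|\nabla p\|^2/p<\infty$.

Under B2 we put
$$R_n=a_n\sigma_n^2+\frac{b_n^3\rho_n}{a_n\sigma_n^2}.\tag{2.4}$$

**Theorem 2.** *Let $\{h_n\}\in\mathcal H$ and*
$$X_{n+1}=X_n-a_n\{M_n(X_n)+Z_n+h_n(X_n)+\sigma_n\xi_n\}.\tag{2.5}$$
*Suppose that A1 to A3, B1 and B2 hold, that $\delta_n=O(b_n^2)$, that $\xi_n$ is independent of $\mathcal F_n\vee\sigma(Z_n)$, and that $R_n\to0$.*

(i) *Then $E\|X_n\|^2\to0$.*

(ii) *If moreover $\beta_n=\gamma_n=0$ and, for some $\lambda>0$,*
$$\langle x,M(x)\rangle\ge\lambda\|x\|^2\ \text{ for all }x,\qquad \limsup_{n\to\infty}a_n^{-1}\log(R_n/R_{n+1})<2\lambda,\tag{2.6}$$
*then $E\|X_n\|^2=O(R_n)$.*

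**Corollary.** *Suppose A1, B1 and B2, and let $M$ be Lipschitz and satisfy A2(ii). The process (2.2) tends to $0$ in mean square for every $\{h_n\}\in\mathcal H$ if and only if $R_n\to0$. If $R_n\to0$ and (2.6) holds, then $\limsup E\|X_n\|^2/R_n$ is finite for every $\{h_n\}\in\mathcal H$ and positive for some $\{h_n\}\in\mathcal H$.*

If $\dim H=\infty$ then $s_n=0$, because the sum defining $s_n$ is summable over an orthonormal basis. So Theorem 1 already gives failure of convergence in that case. The next theorem needs no regularity, and it also covers discrete noise.

**Theorem 3.** *Suppose A1 and $M(x)=x$. Suppose that $\dim H=\infty$, or that each $\zeta_n$ takes only countably many values. Let $\beta_n>0$ be such that $\{a_n\beta_n\}$ is not negligible. Then there are Borel mappings $h_n$ with $\|h_n(x)\|\le\beta_n$ such that, at each $x$, at most one $h_n(x)$ is nonzero, and yet $EX_n\not\to0$ for the process (2.2).*

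**Remark 1.** Take $a_n=n^{-\theta}$, $b_n=n^{\mu}$, $\rho_n=n^{\nu-\theta}$ and $\sigma_n^2=n^{s}$, where $0\le\mu\le\nu<\theta\le1$. The condition of the Corollary becomes $3\mu+\nu<s<\theta$.

**Remark 2.** If $\sup E\|\zeta_n\|^2<\infty$, then $s_n=O(a_n)$. Since $\rho_n\ge a_nb_n$, the right side of (2.3) is then bounded away from zero.

**Remark 3.** We have $s_n+b_n^3\rho_n/s_n\ge2(b_n^3\rho_n)^{1/2}$. Hence, in the setting of Theorem 1, no choice of $\{\zeta_n\}$ gives convergence throughout $\mathcal H$ unless $b_n^3\rho_n\to0$. When this holds, no choice gives $E\|X_n\|^2=o((b_n^3\rho_n)^{1/2})$ throughout $\mathcal H$. Under B2 and (2.6), the order $(b_n^3\rho_n)^{1/2}$ is attained by taking $a_n\sigma_n^2=(b_n^3\rho_n)^{1/2}$.

**Remark 4.** Under B1, the mappings of Theorem 3 belong to $\mathcal H$ when $\beta_n$ is a small constant. So the assumption of a density cannot simply be dropped from Theorem 2.

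## 3. Proof of Theorems

The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Note that $\sum_{i\in I(n)}a_i\to1$, and that under B1 the number of elements of $I(n)$ is $\asymp1/a_n$.

The first assertion of the following lemma is a special case of Lemma 3 in [9].

**Lemma 3.0.** *Let $y_n\ge0$ and $y_{n+1}\le(1-\kappa a_n+v_n)y_n+w_n$ for large $n$, where $\kappa>0$ and $\{v_n\},\{w_n\}$ are negligible. Then $y_n\to0$. If also $\sum_{i\in I(n)}w_i=O(R_n)$ for a regular sequence $\{R_n\}$ with $\limsup a_n^{-1}\log(R_n/R_{n+1})<\kappa$, then $y_n=O(R_n)$.*

**Proof.** Put $W_n=\sum_{i\in I(n)}w_i$. From $1+x\le e^x$ we get, for large $n$,
$$y_{n^+}\le e^{-\kappa+o(1)}y_n+2W_n,\qquad \max_{i\in I(n)}y_i\le2y_n+2W_n .$$
Iteration along consecutive windows gives $y_n\to0$. For the second assertion, choose $\kappa'\in(0,\kappa)$ with $R_{n^+}\ge e^{-\kappa'}R_n$ for large $n$. Then $y_{n^+}/R_{n^+}\le e^{\kappa'-\kappa+o(1)}y_n/R_n+C$, and the same iteration shows that $y_n/R_n$ is bounded. ∎

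**Proof of Theorem 1.** Let $L$ be the Lipschitz constant of $M$. We first compute the mean displacement caused by one period of a wave with random phase.

Let $B=\{i_0,\dots,i_0+4m-1\}$, let $e$ be a unit vector, and let $0<A\le1$ and $\omega>0$. Put
$$\tau_B=\sum_{i\in B}a_i,\qquad S_B=\sum_{i\in B}a_i^2E\langle e,\zeta_i\rangle^2,\qquad\psi_i=\frac\pi2\Big\lfloor\frac{i-i_0}m\Big\rfloor .$$
Let $\Theta$ be uniform on $[0,2\pi]$ and independent of $(X_{i_0},\{\zeta_i\})$. Define
$$a_ih_i(x)=-\frac Am\cos(\omega\langle e,x\rangle+\Theta-\psi_i)\,e\qquad(i\in B).\tag{3.1}$$
At every $x$ these terms sum to zero over $B$. Hence their sum over any part of $B$ has norm at most $2A$.

**Lemma 3.1.** *If $\tau_B\le1$ and $E\|X_i\|\le1$ for $i\in B$, then*
$$-\sum_{i\in B}a_iE\langle e,h_i(X_i)\rangle\ \ge\ \omega A^2\big\{1-C_1\big[\tau_B+\omega(A+\tau_B+S_B^{1/2})\big]\big\},\tag{3.2}$$
*where $C_1$ depends only on $L$. The expectations include $\Theta$.*

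**Proof.** Let $Y_{i_0}=X_{i_0}$ and $Y_{i+1}=Y_i-a_i\{M(Y_i)+\zeta_i\}$. This process is independent of $\Theta$. We have
$$\|X_{i+1}-Y_{i+1}\|\le(1+La_i)\|X_i-Y_i\|+A/m,$$
and so $\|X_i-Y_i\|\le4A\exp L$ on $B$. In particular $E\|Y_i\|\le1+4\exp L$. By orthogonality of the $\zeta_i$,
$$E|\langle e,Y_i-Y_l\rangle|\le S_B^{1/2}+C\tau_B\qquad(i,l\in B).\tag{3.3}$$

Put $\Delta_i=\langle e,X_i-Y_i\rangle$ and $\phi_i=\omega\langle e,Y_i\rangle+\Theta-\psi_i$. Then $\Delta_i=O(A)$, and
$$\Delta_i=\frac Am\sum_{i_0\le l<i}\cos(\phi_l+\omega\Delta_l)+O(\tau_BA)=\frac Am\sum_{i_0\le l<i}\cos\phi_l+O(\omega A^2+\tau_BA).$$
Insert this in $\cos(\phi_i+\omega\Delta_i)=\cos\phi_i-\omega\Delta_i\sin\phi_i+O(\omega^2A^2)$. With $i,l$ ranging over $B$, we get
$$-\sum_{i}a_i\langle e,h_i(X_i)\rangle=\frac Am\sum_i\cos\phi_i-\frac{\omega A^2}{m^2}\sum_{l<i}\cos\phi_l\sin\phi_i+O\big(\omega A^2(\omega A+\tau_B)\big).$$

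Now average over $\Theta$. The first sum vanishes, and $-\cos\phi_l\sin\phi_i$ becomes
$$\tfrac12\sin\big(\psi_i-\psi_l-\omega\langle e,Y_i-Y_l\rangle\big)\ \ge\ \tfrac12\sin(\psi_i-\psi_l)-\tfrac12\omega|\langle e,Y_i-Y_l\rangle|.$$
There are fewer than $8m^2$ pairs $l<i$, and
$$\sum_{l<i}\sin(\psi_i-\psi_l)=m^2\big(3\sin\tfrac\pi2+2\sin\pi+\sin\tfrac{3\pi}2\big)=2m^2 .$$
Together with (3.3), this proves (3.2). ∎

**Lemma 3.2.** *There are $c>0$ and $n_0$ with the following property. Given $n\ge n_0$ and bounded Borel $h_1,\dots,h_{n-1}$, one can choose $C^\infty$ mappings $h_i$, $i\in I(n)$, such that*

(i) *$\|h_i(x)\|\le b_i$ for all $x$,*

(ii) *every sum of $a_ih_i(x)$ over consecutive indices in $I(n)$ has norm at most $\rho_l$, for every $l$ such that $I(l)$ meets $I(n)$,*

(iii) $\max_{n\le i\le n^+}E\|X_i\|\ge c\min\{1,(b_n^3\rho_n/s_n)^{1/2}\}$.

**Proof.** By regularity there is $\kappa\in(0,1]$, independent of $n$, such that $a_ib_i\ge\kappa a_nb_n$ for $i\in I(n)$, and $\rho_l\ge4\kappa\rho_n$ whenever $I(l)$ meets $I(n)$. Put
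$$m=\lfloor\rho_n/(a_nb_n)\rfloor\ge1,\qquad A=\kappa ma_nb_n .$$
Then $\kappa\rho_n/2\le A\le\kappa\rho_n$.

Cut $I(n)$ into $\nu$ blocks $B$ of $4m$ consecutive indices and a remainder of fewer than $4m$ indices. Since $\rho_n/b_n\to0$, for large $n$ we have
$$\nu\asymp b_n/\rho_n,\qquad\tau_B\asymp\rho_n/b_n\le CA .$$
Choose a unit vector $e$ with $\sum_BS_B\le s_n+b_n\rho_n$. Set $h_i=0$ on the remainder. On each block use (3.1), with independent phases and with
$$\omega=c_0(A+S_B^{1/2})^{-1}.$$
We fix $c_0$ so small that the expression in braces in (3.2) is at least $1/2$ for large $n$.

Properties (i) and (ii) hold for all values of the phases. Indeed $A/m\le a_ib_i$, and a run of consecutive indices contains at most two incomplete blocks, so its sum has norm at most $4A$.

Let $\mu=\max_{n\le i\le n^+}E\|X_i\|$, where the expectation includes the phases. Suppose $\mu\le1$. Lemma 3.1 and the convexity of $s\mapsto(A+s^{1/2})^{-1}$ give
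$$-\sum_{i\in I(n)}a_iE\langle e,h_i(X_i)\rangle\ \ge\ \frac{c_0}2\,\frac{\nu A^2}{A+(\sum_BS_B/\nu)^{1/2}}\ \ge\ \frac{c\,b_n\rho_n}{\rho_n+(s_n\rho_n/b_n)^{1/2}}.$$
The right side is at least $c\min\{b_n,(b_n^3\rho_n/s_n)^{1/2}\}$. By (2.2) the left side equals
$$E\langle e,X_{n^+}-X_n\rangle+\sum_{i\in I(n)}a_iE\langle e,M(X_i)\rangle\ \le\ (2+L)\mu .$$
Since $\inf b_n>0$, we obtain $\mu\ge c\min\{1,(b_n^3\rho_n/s_n)^{1/2}\}$. Taking $c\le1$, this also holds when $\mu>1$.

Finally, take an index $i$ attaining $\mu$, and fix values of the phases for which the expectation of $\|X_i\|$ over the noise is at least $\mu$. This gives (iii). ∎

We can now prove (2.3). Suppose first that $s_n^2\ge b_n^3\rho_n$ for infinitely many $n\in\Lambda$. Take all $h_i=0$. Then
$$\sum_{i\in I(n)}a_i\zeta_i=X_n-X_{n^+}-\sum_{i\in I(n)}a_iM(X_i).$$
Hence $s_n\le(2+L)^2\max_{n\le i\le n^+}E\|X_i\|^2$, which gives (2.3) for these $n$.

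Otherwise choose $n_0\le n_1<n_2<\cdots$, with $n_j\in\Lambda$ and $s_{n_j}^2<b_{n_j}^3\rho_{n_j}$ for $j\ge1$, so far apart that no window meets two of $I(n_1),I(n_2),\dots$. Apply Lemma 3.2 to these windows successively, and set $h_i=0$ elsewhere. By (i) and (ii) we have $\{h_i\}\in\mathcal H$, and (iii) gives (2.3) for $n=n_1,n_2,\dots$. ∎

**Proof of Theorem 2.** Put
$$t_n=a_n\sigma_n,\qquad q_n=\Big(\frac{b_n\rho_n}{a_n\sigma_n^2}\Big)^{1/2},$$
so that $R_n=a_n\sigma_n^2+b_n^2q_n^2$. Using B1 we have
$$t_n^2\le a_nR_n,\qquad b_nq_n\le R_n^{1/2},\qquad q_n\to0,\qquad a_nb_n^2\le b_n\rho_n=q_n^2a_n\sigma_n^2\le CR_n^2 .\tag{3.4}$$
Write $|f|$ for the supremum norm of $f$. For bounded Borel $f$ and $n<k$, define
$$T_{n,k}f(x)=Ef\Big(x-\sum_{i=n}^{k-1}t_i\xi_i\Big).$$

**Lemma 3.3.** *Let $n<k$ belong to $I(N)$, let $r=k-n$, and let $|f|\le1$. Then*
$$|\nabla T_{n,k}f|\le Ct_N^{-1}r^{-1/2},\tag{3.5}$$
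$$|T_{n,k+1}f-T_{n,k}f|\le Cr^{-1},\qquad|\nabla(T_{n,k+1}f-T_{n,k}f)|\le Ct_N^{-1}r^{-3/2}.\tag{3.6}$$

**Proof.** By the Schwarz inequality $\nabla p$ is integrable. The vectors $\eta_i=-(\nabla p/p)(\xi_i)$ are i.i.d., centered and square integrable.

Let $W$ be the sum of $t_i\xi_i$ over some $r'$ indices in $I(N)$, and let $g$ be its density, which also has an integrable weak gradient. For a test function $\varphi$, a unit vector $v$ and each of these indices, integration by parts gives
$$E\,\partial_v\varphi(W)=t_i^{-1}E[\varphi(W)\langle v,\eta_i\rangle].$$
Average over the $r'$ indices, and use $t_i\asymp t_N$ and the orthogonality of the $\eta_i$. This yields $|E\,\partial_v\varphi(W)|\le C|\varphi|\,t_N^{-1}(r')^{-1/2}$, that is,
$$\|\partial_vg\|_{L^1}\le Ct_N^{-1}(r')^{-1/2}.$$
This proves (3.5), and the same bound for $T_{n,k+1}f$. For $r\le2$, (3.6) follows by the triangle inequality.

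For $r\ge3$, split $n,\dots,k-1$ into three groups of at least $\lfloor r/3\rfloor$ indices. Then $T_{n,k}f$ is the convolution of $f$ with three densities of the above kind. Placing at most one derivative on each gives
$$|\nabla^jT_{n,k}f|\le C(t_N^2r)^{-j/2}\qquad(j=2,3).$$
Now $T_{n,k+1}f(x)=E(T_{n,k}f)(x-t_k\xi_k)$, and $\xi_k$ has mean zero and finite variance. Taylor's formula, applied to $T_{n,k}f$ and to its gradient, gives (3.6). ∎

Starting from a large index, divide the integers into consecutive windows. For $n$ in such a window $I(N)$, define
$$g_n=\sum_{k\in I(N),\ k>n}a_kT_{n,k}h_k,\qquad u_n=a_nh_n+g_n .$$
Let $\chi_n=1$ if $n$ is the last index of its window, and $\chi_n=0$ otherwise. Then
$$g_n=T_{n,n+1}u_{n+1}\ \text{ if }\chi_n=0,\qquad g_n=0\ \text{ if }\chi_n=1.\tag{3.7}$$

**Lemma 3.4.** $|\nabla g_n|\le Cq_n$ *and* $|u_n|\le CR_n$.

**Proof.** We omit the subscript $N$ from $a,b,\rho,t,q$. Put $m=\lfloor\rho/(ab)\rfloor\ge1$. Then
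$$abt^{-1}m^{1/2}\asymp\rho t^{-1}m^{-1/2}\asymp q .$$
The terms of $g_n$ with $k-n\le m$, together with $a_nh_n$, have total norm at most $Cmab\le C\rho$. By (3.5), the gradients of these terms of $g_n$ have total norm at most $Cabt^{-1}m^{1/2}\le Cq$.

Suppose further terms are present, with indices $k_0=n+m+1,\dots,k_1$. Put $G_k=\sum_{i=k_0}^ka_ih_i$. By (2.1), $|G_k|\le2\rho$. Summation by parts gives
$$\sum_{k=k_0}^{k_1}a_kT_{n,k}h_k=T_{n,k_1}G_{k_1}+\sum_{k=k_0}^{k_1-1}(T_{n,k}-T_{n,k+1})G_k .$$
By Lemma 3.3, the gradient of this sum is bounded by
$$C\rho t^{-1}\Big(m^{-1/2}+\sum_{r>m}r^{-3/2}\Big)\le Cq,$$
and the sum itself is bounded by
$$C\rho\Big(1+\sum_{m<r\le C/a}r^{-1}\Big)\le C\rho\{1+\log(b/\rho)\}\le C(b\rho)^{1/2}.$$
Here we used $\rho\le b$, which holds for large $N$. The lemma now follows from (3.4) and regularity. ∎

We now remove $h_n$ from the recursion. Put
$$U_n=X_n-u_n(X_n),\qquad Q_n=M_n(X_n)+Z_n,\qquad X_n'=X_n-a_n\{h_n(X_n)+Q_n\}.$$
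Then $\|U_n-X_n\|\le CR_n$ and $X_{n+1}=X_n'-t_n\xi_n$. By induction all these variables are square integrable. We have
$$U_{n+1}-U_n=-a_nQ_n-t_n\xi_n+\Delta_n'+\Delta_n'',\tag{3.8}$$
where $\Delta_n'=g_n(X_n)-g_n(X_n')$ and $\Delta_n''=g_n(X_n')-u_{n+1}(X_{n+1})$.

By Lemma 3.4, A2, A3 and $\delta_n=O(b_n^2)$,
$$\|\Delta_n'\|\le Cq_na_n(b_n+\|Q_n\|),\qquad E[\|Q_n\|^2|\mathcal F_n]\le C(b_n+\beta_n)^2(1+\|U_n\|)^2 .$$
If $\chi_n=1$, then $\|\Delta_n''\|\le CR_n$. If $\chi_n=0$, then (3.7) shows that $\Delta_n''$ has mean zero given $\mathcal G_n=\mathcal F_n\vee\sigma(Z_n)$. Since the conditional mean minimizes the conditional square error, in this case
$$E[\|\Delta_n''\|^2|\mathcal G_n]\le E[\|u_{n+1}(X_{n+1})-g_{n+1}(X_n')\|^2|\mathcal G_n]\le C(a_n^2b_n^2+q_n^2t_n^2)\le Ca_nR_n .$$

Set
$$w_n=a_n(\beta_n+\gamma_n)+(a_n+\chi_n)R_n .$$
For large $n$, the window $I(n)$ contains at most two indices $i$ with $\chi_i=1$. So $\{w_n\}$ is negligible, and $\sum_{i\in I(n)}w_i=O(R_n)$ in case (ii). The above estimates, (3.4) and $a_n\beta_n\to0$ give
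$$\|E[U_{n+1}-U_n|\mathcal F_n]+a_nM(X_n)\|\le C(w_n+a_nR_n^{1/2})(1+\|U_n\|),\tag{3.9}$$
$$E[\|U_{n+1}-U_n\|^2|\mathcal F_n]\le Cw_n(1+\|U_n\|)^2 .\tag{3.10}$$

Let $0\le\alpha\le1$ and let $\Pi$ be the projection onto the ball $\{\|x\|\le\alpha\}$. Put $\bar U_n=U_n-\Pi U_n$ and $V_n=\|\bar U_n\|^2$. Then $\|U_n\|\le\alpha+V_n^{1/2}$ and
$$V_{n+1}\le\|U_{n+1}-\Pi U_n\|^2=V_n+2\langle\bar U_n,U_{n+1}-U_n\rangle+\|U_{n+1}-U_n\|^2 .$$
For $\varepsilon>0$ we have $C(R_nV_n)^{1/2}\le\varepsilon V_n+C_\varepsilon R_n$. So (3.9) and (3.10) yield
$$E[V_{n+1}|\mathcal F_n]\le(1+\varepsilon a_n+v_n)V_n-2a_n\langle\bar U_n,M(X_n)\rangle+C_\varepsilon w_n,\tag{3.11}$$
where $v_n=C(w_n+a_nR_n^{1/2})$ is negligible.

To prove (i), let $\alpha>0$ and $\lambda=\lambda(\alpha^2/4)$. For all $n$ beyond a nonrandom index, $\bar U_n\ne0$ implies $\|X_n\|>\alpha/2$, and then
$$\langle U_n,M(X_n)\rangle\ge\lambda(1+\|X_n\|^2)-CR_n(1+\|X_n\|)\ge\tfrac\lambda4\|U_n\|^2 .$$
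Since $\bar U_n$ is a multiple of $U_n$ by a factor in $[0,1]$, it follows that $\langle\bar U_n,M(X_n)\rangle\ge\lambda V_n/4$. Take $\varepsilon=\lambda/4$ and take expectations in (3.11). Lemma 3.0 gives $EV_n\to0$. Hence $\limsup E\|X_n\|^2\le\alpha^2$, and (i) follows because $\alpha$ is arbitrary.

To prove (ii), let $\alpha=0$. By (2.6) and A2(i),
$$\langle U_n,M(X_n)\rangle\ge\lambda V_n-CR_n(1+V_n).$$
Therefore $EV_{n+1}\le\{1-(2\lambda-\varepsilon)a_n+Cv_n\}EV_n+C_\varepsilon w_n$. For small $\varepsilon$, Lemma 3.0 gives $EV_n=O(R_n)$. Since $\|X_n\|^2\le2V_n+CR_n^2$, this proves (ii). ∎

**Proof of the Corollary.** A Lipschitz $M$ satisfies A2(i), and continuity together with A2(ii) gives $M(0)=0$. The covariance of $\xi_n$ is nonsingular because $\xi_n$ has a density. Thus $s_n\asymp a_n\sigma_n^2$, and the right side of (2.3) is $\asymp\min\{1,R_n\}$.

If $R_n\not\to0$, apply Theorem 1 with a set $\Lambda$ on which $R_n$ is bounded away from zero. If $R_n\to0$, Theorem 2 gives the upper bounds. Theorem 1 and the regularity of $\{R_n\}$ give $\limsup E\|X_n\|^2/R_n>0$ for some $\{h_n\}\in\mathcal H$. ∎

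**Proof of Theorem 3.** Let $Y_1=X_1$ and $Y_{n+1}=(1-a_n)Y_n-a_n\zeta_n$. Then $EY_n\to0$.

There are a Borel additive subgroup $G$ of $H$ and a unit vector $e$ such that all $Y_n\in G$ a.s. and $\{t\in\mathbf R:te\in G\}$ is countable. In the discrete case take the countable group generated by the values of the $Y_n$, and any $e$. If $\dim H=\infty$, tightness gives a $\sigma$-compact linear subspace $G$ carrying all the $Y_n$. By Baire's theorem $G\ne H$, and we take $e\notin G$.

Put $m_1=0$ and $m_{n+1}=(1-a_n)m_n+a_nc_n$. Here $c_n\in[\beta_n/2,\beta_n]$ is chosen so that $(m_{n+1}-m_i)e\notin G$ for all $i\le n$, which excludes only countably many values. The cosets $G+m_ne$ are then pairwise disjoint. Let $h_n=-c_ne$ on $G+m_ne$ and $h_n=0$ elsewhere.

By induction $X_n=Y_n+m_ne$ a.s. If $EX_n\to0$, then $m_n\to0$, and so
$$\tfrac12\sum_{i\in I(n)}a_i\beta_i\le\sum_{i\in I(n)}a_ic_i=m_{n^+}-m_n+\sum_{i\in I(n)}a_im_i\to0 .$$
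This contradicts the assumption on $\{\beta_n\}$. ∎

## 4. An application of Theorem 2

We now consider finitely many regression functions used in cyclic order. Let $f_1,\dots,f_r$ be Borel mappings of $\mathbf R^d$. Suppose that their mean $M$ satisfies A2(i) and A2(ii), and that each $f_j-M$ is bounded. Put $f_{n+r}=f_n$ and consider
$$X_{n+1}=X_n-a_n\{f_n(X_n)+\sigma_n\xi_n\},\qquad a_n=n^{-\theta},\quad0<\theta\le1,\tag{4.1}$$
where the $\xi_n$ are independent standard normal vectors.

The waves in Theorem 1 change with time. Part (ii) below shows that noise of unbounded variance is needed even for four fixed functions.

**Theorem 4.** (i) *If $\{\sigma_n\}$ is regular, $\sigma_n\to\infty$ and $a_n\sigma_n^2\to0$, then $E\|X_n\|^2\to0$. If $\sigma_n=n^{\theta/4}$ and $\langle x,M(x)\rangle\ge\lambda\|x\|^2$ with $\lambda>0$ ($\lambda>1/4$ when $\theta=1$), then $E\|X_n\|^2=O(n^{-\theta/2})$.*

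(ii) *For every $\sigma>0$ there are $z>0$ and functions $f_1,\dots,f_4$ on $\mathbf R$, smooth except at $z$, with mean $M(x)=x$ and $|f_j(x)-x|\le1$, such that*
$$P\big(\liminf_{n\to\infty}X_n\ge z\big)>0$$
*for every $X_1$ and every sequence with $0<\sigma_n\le\sigma$.*

**Proof.** (i) Let $h_n=f_n-M$, and let $b>0$ bound all $\|h_n(x)\|$. Sums of consecutive $h_i(x)$ have norm at most $rb$. By Abel's inequality, (2.1) holds with $b_n=b$ and $\rho_n=rba_n$. Hence $R_n=a_n\sigma_n^2+rb^4\sigma_n^{-2}$, and Theorem 2 applies.

(ii) Constants $\kappa,z\in(0,1)$ will be chosen below, depending only on $\sigma$. Put $\phi(x)=(z-x)^{-1}$ and
$$f_j(x)=x-\cos(\phi(x)-j\pi/2)\quad(x<z),\qquad f_j(x)=x\quad(x\ge z).$$
Let $\ell_n=(a_n/\kappa)^{1/2}$ and $\Gamma_n=[z-4\ell_n,\ z-\ell_n]$. We show that the process is unlikely ever to cross $\Gamma_n$ from right to left.

Let $N$ be a large multiple of $4$. Then $P(X_N\ge z)>0$. Independently of $X_N$, the event that $|\xi_n|\le\log n$ for all $n\ge N$ has probability tending to $1$ as $N\to\infty$. We may therefore start at time $N$ from a point of $[z,\infty)$, and replace $\xi_n$ by the centered variable $\xi_n1\{|\xi_n|\le\log n\}$, still denoted by $\xi_n$. It suffices to show that $\liminf X_n\ge z$ with probability tending to $1$, uniformly in the starting point. For this process,
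$$X_{n+j}\ge\min\{X_n,z\}-Ca_n\log n\quad(j\le4),\qquad a_n\log n=o(\ell_n).\tag{4.2}$$

From now on $n$ runs through the multiples of $4$. Condition on $X_n=x\in\Gamma_n$, and put
$$u=a_n\phi'(x)\in[\kappa/16,\kappa],\qquad\phi_j=\phi(x)-j\pi/2,\qquad d_j=(X_{n+j}-x)/a_n .$$
For $j\le4$ we have $d_j=O(\log n)$, so $X_{n+j}\le z-\ell_n/2$. Since $\ell_n^{-3}a_n^2\log^2n\to0$, Taylor's formula gives $\phi(X_{n+j})=\phi(x)+ud_j+o(1)$. Also $a_{n+j}/a_n=1+O(1/n)$ and $X_{n+j}=z+o(1)$. Thus, uniformly in $x$ and in the noise,
$$d_{j+1}=d_j+\cos(\phi_j+ud_j)-z-\sigma_{n+j}\xi_{n+j}+o(1)\qquad(0\le j\le3).\tag{4.3}$$

In the next two formulas the $O$-constants depend only on $\sigma$, for large $n$. From (4.3) we get $Ed_j^2=O(1)$ and
$$Ed_j=\sum_{l<j}\cos\phi_l+O(u+z)+o(1).$$
Expand the cosine in (4.3) to first order and use $\sum_{j=0}^3\cos\phi_j=0$. This gives
$$Ed_4=-u\sum_{0\le l<j\le3}\cos\phi_l\sin\phi_j+O(u^2+z)+o(1).$$
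The double sum equals
$$-\cos^2\phi_0-\sin\phi_0(\cos\phi_0+\sin\phi_0)+\cos\phi_0\sin\phi_0=-1 .$$
Choose first $\kappa$ and then $z$ so small that the $O$-term is at most $u/2$ in absolute value. For large $n$ we obtain
$$E[X_{n+4}-X_n\,|\,X_n]\ge\kappa a_n/64\qquad\text{on }\{X_n\in\Gamma_n\}.\tag{4.4}$$

Put $\mu_n=1\{X_n\in\Gamma_n\}(E[X_{n+4}|X_n]-X_{n+4})$. These are martingale differences with $|\mu_n|\le Ca_n\log n$. Note also that $4(\ell_n-\ell_{n+4})\le C\ell_n/n\le\kappa a_n/128$ for large $n$.

Suppose $n_1$ is the first time at which $X_n<z-4\ell_n$. Let $n_0-4\ge N$ be the last earlier time at which $X_n>z-\ell_n$. By (4.2), $X_{n_0}\ge z-2\ell_{n_0}$. Moreover $X_n\in\Gamma_n$ for $n_0\le n<n_1$. At these times, (4.4) shows that $z-4\ell_n-X_n$ increases over the next four steps by at most $\mu_n-\kappa a_n/128$. Hence
$$\sum_{n_0\le n<n_1}(\mu_n-\kappa a_n/128)\ge2\ell_{n_0}.\tag{4.5}$$

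Now fix a nonrandom $n_0\ge N$, and let $t=c/(a_{n_0}\log^2n_0)$ with $c$ small. The sequence $a_n\log^2n$ is decreasing for $n\ge N$. By Hoeffding's lemma, the exponential of $t$ times the left side of (4.5) is therefore a supermartingale in $n_1$. The maximal inequality shows that (4.5) holds for some $n_1$ with probability at most
$$\exp(-2t\ell_{n_0})\le\exp(-c\,n_0^{\theta/2}/\log^2n_0).$$
The sum of these bounds over $n_0\ge N$ tends to $0$ as $N\to\infty$. Outside the corresponding events, $X_n\ge z-4\ell_n$ for all multiples $n\ge N$ of $4$. By (4.2), $\liminf X_n\ge z$ along the whole sequence. ∎

**Remark.** Theorem A does not apply to (4.1) with $M_n=f_n$ unless all the $f_j$ coincide. By Remark 3, the order $n^{-\theta/2}$ cannot be improved over the whole class $\mathcal H$ with $b_n=b$ and $\rho_n=rba_n$, when $M$ is Lipschitz. We have not shown that it is optimal for a fixed periodic family. Our lower bounds concern the RM process with additive martingale difference noise, and they do not cover other procedures, such as those which observe $f_n$ at a randomly shifted point.

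## References

[1] Cheng, M., Hao, Z. and Röckner, M. : Strong and weak convergence for averaging principle of DDSDE with singular drift. arXiv:2207.12108.

[2] Derman, C. and Sacks, J. : On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.*, **30** (1959), 601–606.

[3] Dvoretzky, A. : On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1** (1956), 39–55.

[4] Fort, G., Moulines, E., Schreck, A. and Vihola, M. : Convergence of Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.

[5] Jansons, K. M. and Lythe, G. D. : Stochastic Stokes drift. *Phys. Rev. Lett.*, **81** (1998), 3136–3139.

[6] Kushner, H. J. : Stochastic approximation with discontinuous dynamics and state dependent noise: w.p. 1 and weak convergence. *J. Math. Anal. Appl.*, **82** (1981), 527–542.

[7] Kushner, H. J. and Clark, D. S. : *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

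[8] Stam, A. J. : Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, **2** (1959), 101–112.

[9] Watanabe, M. : On fundamental lemmas developed for stochastic approximation processes. Department of Applied Mathematics, Fukuoka University, 2003.

[10] Zvonkin, A. K. : A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sbornik*, **22** (1974), 129–149.
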